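# Benign Overfitting in Single-Head Attention at Near-Optimal Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A network overfits benignly when it fits every noisy training label and nevertheless predicts almost optimally. For a single softmax attention head, Magen et al. proved that this happens after two large steps of gradient descent, in input dimension $d\gtrsim n^2\log n/\eta^2$. Here $n$ is the sample size and $\eta$ is the label flipping rate. We determine, up to logarithmic factors, the dimension that their setting requires. For two steps the threshold is $d=\widetilde\Theta(n)$. With small steps and longer training it is $d=\widetilde\Theta(\eta n)$, the number of flipped labels, and below this threshold no parameters fit the data. In particular, a trained attention head can overfit benignly with far more samples than dimensions. In place of pairwise near-orthogonality, the proofs use a submultiplicative norm in which the noise Gram matrix is a small perturbation of the identity.

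## 1 Introduction

Overparameterized networks can memorize mislabeled examples at almost no cost in test accuracy. This is called *benign overfitting* [BLLT20]. Most proofs of it for nonlinear networks assume that the input dimension is at least quadratic in the sample size, so that different examples barely interact during training.

The theory for attention shares this limitation. Magen, Shang, Xu, Frei, Hu and Vardi [MSX+25] considered sequences with one signal token and several noise tokens, at signal-to-noise ratio (SNR) $\Omega(1/\sqrt n)$. They proved that gradient descent (GD) overfits benignly at its second iterate, given a tuned step size and $d\gtrsim n^2\log n/\eta^2$. Their experiments show benign overfitting at $d=2n$, and also with small steps. They left the analysis of more than two steps open.

In this work, we find the required dimension for the same model, data and algorithm. Our contributions are as follows:

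- In Theorem 2 (Section 3), we prove two-step benign overfitting for $d\gtrsim n\log n$. The result allows flipping rates up to any constant below $1/4$, and it improves the test error bound.
- In Theorem 4 (Section 3), our main result, we analyze GD with every sufficiently small step size. It overfits benignly throughout a long window of iterations once $d\ge \eta n\cdot\mathrm{polylog}(n)$, provided that $\eta$ is below a constant, the SNR is at least $C/\sqrt n$, and the signal norm is at least polylogarithmic.
- In Theorem 6 (Section 4), we show that both dimension bounds are tight up to logarithmic factors. No interpolator exists when $d\ll\eta n$, and two steps do not interpolate when $d\ll n$.

Section 2 describes the setting, Sections 3 and 4 state the results, and Section 5 explains the ideas. Complete proofs are in the appendix.

### Related Work

**Optimization in Transformers.** The model we study comes from [TLZO23], who related attention training to max-margin token selection. Convergence rates were obtained in [VDT24].

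**Benign overfitting in attention.** The closest work is [MSX+25], whose mechanism underlies our Theorem 2. Sakamoto and Sato [SS25] analyze many steps with a fixed head, under assumptions that imply $d\gtrsim n^2$ for unit-variance noise. When $n\cdot\mathrm{SNR}^2\to\infty$, their iterate does not fit the flipped labels. For two-layer Transformers, [JHZ+24] (without label noise) and [ZWLL25] (with label noise) assume $d\gtrsim n^4$. We know of no earlier result for GD on softmax attention with flipped labels in subquadratic dimension.

**Benign overfitting in other networks.** Near-orthogonality is central to [FCB22, CCBG22], and we use the signal–noise decomposition familiar from the latter. Karhadkar et al. [KGM+24] reached $d=\Omega(n)$ for leaky ReLU networks with the hinge loss. Their perceptron-type argument uses an activation derivative bounded away from zero, which softmax lacks.

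**Entrywise analysis of iterative algorithms.** We borrow tree-indexed polynomials from the analysis of message passing [BLM15, JP24], and leave-one-out comparisons from nonconvex estimation [MWCC20, DC18]. We combine the two to construct a norm that does not depend on the trajectory.

## 2 Preliminaries

**Notations.** We write $\odot$ for the entrywise product, $\mathbf 1_G$ for the indicator vector of $G$, and $\|\cdot\|$ for the Euclidean or operator norm. The number of tokens $T\ge2$ is fixed, $J=T-1$, and $\delta\in(0,1/2)$ is a failure probability. The symbols $\lesssim$, $\asymp$, $O(\cdot)$ hide constants that depend only on $T$, and also on $\eta_0$ in Theorem 2. The same holds for $c,c_0,C_0,C_1$. The constant $C$ is chosen last and is sufficiently large.

### 2.1 Data Generation Setting

We use the distribution of [MSX+25]. Fix orthogonal vectors $\mu_1,\mu_2\in\mathbb R^d$ of norm $\rho$, where $d\ge3$. The clean label $\tilde y$ is uniform on $\{\pm1\}$. The first row of $X\in\mathbb R^{T\times d}$ is $\mu_1$ if $\tilde y=1$ and $\mu_2$ otherwise. The other rows are independent noise tokens
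$$\xi_\tau\sim N\big(0,\ I-\mu_1\mu_1^\top/\rho^2-\mu_2\mu_2^\top/\rho^2\big),\qquad \tau=2,\dots,T.$$
The observed label $y$ equals $-\tilde y$ with probability $\eta$, and $\tilde y$ otherwise. The SNR is $\rho/\sqrt d$.

The training set consists of $n$ independent samples $(X_i,y_i)$. Among those with signal $\mu_k$, which form *cluster* $k$, let $\mathcal C_k$ index the clean examples and $\mathcal N_k$ the flipped ones. Put $\mathcal C=\mathcal C_1\cup\mathcal C_2$ and $\mathcal N=\mathcal N_1\cup\mathcal N_2$.

### 2.2 Single-Head Attention Model

With $\mathbb S$ denoting softmax, the model and the empirical risk are
$$f(X;v,p)=v^\top X^\top\mathbb S(Xp),\qquad \mathcal L(v,p)=\frac1n\sum_{i=1}^n\ell\big(y_if(X_i;v,p)\big),$$
where $\ell(m)=\log(1+e^{-m})$. The model ignores token order, so placing the signal first loses no generality. We write $s_{i,\tau}=\mathbb S(X_ip)_\tau$. Both parameters are trained by GD with step size $\beta$, starting from $v_0=p_0=0$.

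The parameters *interpolate* if $y_if(X_i;v,p)>0$ for all $i$. The clean test error is
$$\mathrm{Err}(v,p)=\mathbb P\big(\tilde yf(X;v,p)\le0\big).$$
The test error on noisy labels is at most $\eta+\mathrm{Err}(v,p)$.

## 3 Benign Overfitting with Gradient Descent

### 3.1 Two Large Steps

Write $\rho=c_\rho\sqrt{d/n}$, and set
$$r=(1-2\eta)c_\rho^2/2,\qquad \chi=\sqrt{\log(1/\delta)/(\eta n)}.$$

**Assumption 1 (two steps).** Fix $\eta_0<1/4$.

1. Number of flipped labels: $\eta n\ge C\log(1/\delta)$.
2. Dimension: $d\ge Cn\log(n/\delta)$.
3. Signal strength: $c_\rho\ge4\sqrt J$.
4. Flipping rate: $\eta\le\eta_0$.
5. Step size: for some $K\ge C(1+\chi\log r)$,
$$\beta=\frac nd\sqrt{\frac{4T^3(K+\log r)}{(1+r)(1+J\eta c_\rho^2)}}.$$

Items 2–4 replace the conditions $d\ge Cn^2\log(n/\delta)/\eta^2$, $c_\rho\ge6J$ and $\eta\le1/C$ of [MSX+25]. Item 1 is stronger than their $n\ge C\log(1/\delta)$. It makes the number of flipped labels concentrate. The step size has their $n/d$ scaling, with a different prefactor.

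**Theorem 2.** *Under Assumption 1, with probability at least $1-\delta$ over the training set, the second iterate satisfies:*

- *It interpolates the training data.*
- *It generalizes: $\mathrm{Err}(v_2,p_2)\le 2J\exp(-e^{-4K}d/n)$.*
- *Its attention on the signal token obeys*
$$s_{i,1}\ge\frac1{1+Je^{2K}c_\rho^2}\quad(i\in\mathcal C),\qquad s_{j,1}\le\frac1{1+Jc_\rho^2}\quad(j\in\mathcal N).$$

If $\chi\log c_\rho=O(1)$, we may take $K$ constant, and the error is $O(e^{-\Omega(d/n)})$. The bound in [MSX+25] is $e^{-\sqrt n/2}+\exp(-\Omega(\eta d/(c_\rho^{0.1}n^{1.5})))$.

### 3.2 Many Small Steps

We measure time by $ht$, where $h=\beta d/n$ and $t$ counts iterations. For a time horizon $H\ge1$, define
$$\omega=\eta+\frac{d}{n\rho^2},\qquad L=\log\frac H\omega,\qquad \Xi=\begin{cases}1,&T=2,\\ H,&T\ge3.\end{cases}$$

**Assumption 3 (small steps).**

1. Number of flipped labels: $\eta n\ge C\log(1/\delta)$.
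2. Flipping rate and SNR: $\omega\le\min\{1/C,\ L^{-100}\}$.
3. Dimension: $d\ge\Xi^4L^{100}\,\omega n\log(n/\delta)$.
4. Step size: $0<\beta\le L^{-100}/\rho^2$.

When $H$ is polylogarithmic in $1/\omega$, Item 2 only asks that $\eta$ and $1/(n\cdot\mathrm{SNR}^2)$ be below a constant. There is no upper bound on the SNR. Since $\omega n/d=\eta n/d+1/\rho^2$, Item 3 then asks that $d/(\eta n)$ and $\rho^2$ be at least polylogarithmic. The exponents have not been optimized.

**Theorem 4.** *Under Assumption 3, with probability at least $1-\delta$ over the training set, every iterate with $L^{20}\le ht\le H$ satisfies:*

- *It interpolates with a margin, and its loss is small:*
$$\min_i y_if(X_i;v_t,p_t)\ge1,\qquad \mathcal L(v_t,p_t)\le\frac{\omega L^7}{ht}.$$
- *It generalizes:*
$$\mathrm{Err}(v_t,p_t)\le\exp\left(-\frac{L^{-15}}{\eta n/d+1/\rho^2}\right).$$
- *Its attention on the signal token obeys*
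$$\frac{s_{j,1}}{s_{i,1}}\le\frac{2\log(ht)}{\log(1/\omega)}\qquad(j\in\mathcal N_k,\ i\in\mathcal C_k,\ k=1,2).$$

**Corollary 5.** *Suppose that $C\log(1/\delta)/n\le\eta\le1/C$, that $\rho^2\ge Cd/n$, and that*
$$\min\Big\{\frac d{\eta n},\ \rho^2\Big\}\ge\log^{200}(1/\eta)\,\log(n/\delta).$$
*Fix any $\beta\le\rho^{-2}\log^{-200}(1/\eta)$. With probability at least $1-\delta$, within $\frac n{\beta d}\log^{21}(1/\eta)$ steps GD reaches an interpolator whose clean test error is at most $(\delta/n)^{10}$.*

For example, $\eta=n^{-1/2}$ permits $d=\sqrt n\cdot\mathrm{polylog}(n)$. The clean error is then negligible even compared with $\eta$. Theorem 4 also covers much longer horizons than the corollary uses. For $T=2$, the horizon can be exponential in a power of $\min\{1/\omega,\ d/(\omega n\log(n/\delta))\}$.

## 4 Lower Bounds on the Dimension

We now show that neither dimension requirement can be improved by more than logarithmic factors.

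**Theorem 6.** *Suppose that $\eta\le1/4$ and $\eta n\ge C\log(1/\delta)$. There is $c_0>0$ such that each of the following holds with probability at least $1-\delta$:*

- *If $d\le c_0\eta n$, then no pair $(v,p)$ interpolates, whatever the value of $\rho$.*
- *If $d\le n/C$, $\rho^2\ge C\log(n/\delta)$, and $\beta>0$ is any fixed step size, then $(v_2,p_2)$ does not interpolate.*

Thus, when the hypotheses of Corollary 5 hold and $d\ll n$, two steps fail for each choice of step size, while longer training succeeds.

## 5 Proof ideas

### 5.1 Proof ideas for Section 3

Each example interacts with the others through the off-diagonal entries of the normalized noise Gram matrix. Summing their absolute values costs $n/\sqrt d$, which is the source of the condition $d\gg n^2$. The operator norm is only $\sqrt{n/d}$ when $d\ge n$, but it gives no control of individual examples.

We construct a norm with both advantages (Lemma 7). It dominates the maximum norm, the interaction has size $\sqrt{n\log n/d}$ in it, and it is submultiplicative under entrywise products. The last property lets us apply softmax and the logistic function through their power series. The construction also accepts weights, and $n$ is then replaced by the total weight.

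For Theorem 4, we give flipped examples weight $1$ and clean examples weight $\omega$, for a total of order $\omega n$. We must then show that a clean example's accumulated gradient is at most about $\omega$. The signal coordinates can move arbitrarily faster than the noise coordinates, so we do not try to approximate their trajectory. We bound them using two potential functions. One gives the required bound on clean gradients. The other prevents attention from saturating on the signal, so that flipped examples keep learning.

### 5.2 Proof ideas for Section 4

Attention outputs a convex combination of token scores. An example whose signal score has the wrong sign therefore needs a noise token whose score has the right sign. Counting sign patterns shows that only $O(d)$ prescribed examples can all have such a token.

After two steps, every example enters the head with a coefficient between $1$ and $3$, up to a common factor. When $d\ll n$, the contribution of the clean examples overwhelms that of the flipped ones.

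## 6 Conclusion

In this model, the dimension needed for benign overfitting is governed by the number of corrupted labels, provided that training is long enough. Our guarantees concern a finite window and a fixed number of tokens. The limit $t\to\infty$, the exact logarithmic factors, and small-step training at flipping rates near $1/2$ are not settled here.

## References

- [BLLT20] P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.
- [BLM15] M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.
- [CCBG22] Y. Cao, Z. Chen, M. Belkin, Q. Gu. Benign overfitting in two-layer convolutional neural networks. *NeurIPS*, 2022.
- [DC18] L. Ding, Y. Chen. Leave-one-out approach for matrix completion: primal and dual analysis. arXiv:1803.07554.
- [FCB22] S. Frei, N. Chatterji, P. Bartlett. Benign overfitting without linearity. *COLT*, 2022.
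- [JHZ+24] J. Jiang, W. Huang, M. Zhang, T. Suzuki, L. Nie. Unveil benign overfitting for Transformer in vision. *NeurIPS*, 2024.
- [JP24] C. Jones, L. Pesenti. Fourier analysis of iterative algorithms. arXiv:2404.07881.
- [KGM+24] K. Karhadkar, E. George, M. Murray, G. Montúfar, D. Needell. Benign overfitting in leaky ReLU networks with moderate input dimension. arXiv:2403.06903.
- [KL17] V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23(1), 2017.
- [MSX+25] R. Magen, S. Shang, Z. Xu, S. Frei, W. Hu, G. Vardi. Benign overfitting in single-head attention. *NeurIPS*, 2025. arXiv:2410.07746.
- [MWCC20] C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 2020.
- [SS25] K. Sakamoto, I. Sato. Benign overfitting in token selection of attention mechanism. *ICML*, 2025.
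- [TLZO23] D. Ataee Tarzanagh, Y. Li, X. Zhang, S. Oymak. Max-margin token selection in attention mechanism. *NeurIPS*, 2023.
- [VDT24] B. Vasudeva, P. Deora, C. Thrampoulidis. Implicit bias and fast convergence rates for self-attention. arXiv:2402.05738.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- [Wen62] J. Wendel. A problem in geometric probability. *Math. Scand.* 11, 1962.
- [ZWLL25] Y. Zhang, Z. Wu, J. Li, Y. Liu. Understanding generalization in Transformers. arXiv:2502.12508.

## A Appendix

All results assume $\chi\le C^{-1/2}$. By Chernoff's inequality, with probability at least $1-\delta/2$,
$$|\mathcal N_k|=(1+O(\chi))\frac{\eta n}2,\qquad |\mathcal C_k|=(1+O(\chi))\frac{(1-\eta)n}2\qquad(k=1,2).\tag{1}$$
We condition on clean and observed labels satisfying (1). This does not change the law of the noise tokens. We call the four sets $\mathcal C_k,\mathcal N_k$ *groups*.

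### A.1 Proofs for Sec. 3

#### A.1.1 Notations for Sec. 3

Put $\sigma_i=y_i\tilde y_i$ and
$$a_1=\langle v,\mu_1\rangle,\quad a_2=-\langle v,\mu_2\rangle,\quad b_k=\langle p,\mu_k\rangle,\quad z_{i,\tau}=y_i\langle v,\xi_{i,\tau}\rangle,\quad q_{i,\tau}=\langle p,\xi_{i,\tau}\rangle.$$
Sums over $\tau$ run over the noise tokens. Let $x_i=(z_{i,\tau},q_{i,\tau})_\tau\in\mathbb R^{2J}$. An example in cluster $k$ has margin $m_i=M_{\sigma_i}(a_k,b_k,x_i)$, where
$$M_\sigma(a,b,x)=\frac{\sigma ae^b+\sum_\tau z_\tau e^{q_\tau}}{e^b+\sum_\tau e^{q_\tau}}.\tag{2}$$

Let $g(m)=1/(1+e^m)$, $g_i=g(m_i)$, and $F_\sigma=g(M_\sigma)\nabla_xM_\sigma$. At example $i$, the components of $F_{\sigma_i}$ are
$$F^z_{i,\tau}=g_is_{i,\tau},\qquad F^q_{i,\tau}=g_is_{i,\tau}(z_{i,\tau}-m_i).$$
Abbreviate $s_i=s_{i,1}$, $z_i^{\rm av}=\sum_\tau s_{i,\tau}z_{i,\tau}/(1-s_i)$, $h=\beta d/n$ and $\lambda=\beta\rho^2$. Let $\Delta$ denote the change in one step. Summing over cluster $k$, we have
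$$\Delta a_k=\frac\lambda n\sum_i\sigma_ig_is_i,\qquad \Delta b_k=\frac\lambda n\sum_i\sigma_ig_is_i(1-s_i)(a_k-\sigma_iz_i^{\rm av})=-\frac\lambda n\sum_{i,\tau}F^q_{i,\tau}.\tag{3}$$
Summing over all examples, the components orthogonal to $\mu_1,\mu_2$ satisfy
$$\Delta v^\perp=\frac hd\sum_{i,\tau}y_iF^z_{i,\tau}\xi_{i,\tau},\qquad \Delta p^\perp=\frac hd\sum_{i,\tau}F^q_{i,\tau}\xi_{i,\tau}.\tag{4}$$

Define $n\times n$ matrices by
$$E^{\tau\tau'}_{ij}=\langle\xi_{i,\tau},\xi_{j,\tau'}\rangle/d-\mathbb I\{(i,\tau)=(j,\tau')\}.$$
Regard $x$ and $F$ as $2J$-tuples of vectors in $\mathbb R^n$. Then
$$\Delta x=hF+h\,\mathcal EF,\tag{5}$$
where $(\mathcal EF)^z_\tau=\sum_{\tau'}y\odot E^{\tau\tau'}(y\odot F^z_{\tau'})$ and $(\mathcal EF)^q_\tau=\sum_{\tau'}E^{\tau\tau'}F^q_{\tau'}$.

#### A.1.2 Additional Lemmas for Sec. 3

**Lemma 7.** *Fix weights $w_i\in(0,1]$ that are constant on groups. Put $W=\mathrm{diag}(w)$, $\kappa=\sum_iw_i$ and $\varepsilon=C_0\sqrt{\kappa\log(n/\delta)/d}$, with $C_0$ large enough. Suppose that $\kappa\ge1$ and $\varepsilon\le1$. With probability at least $1-\delta/2$, there are a subspace $V\subseteq\mathbb R^n$ and a norm $\|\cdot\|_*$ on $V$ such that:*

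1. *$\|u\|_\infty\le\|u\|_*$ on $V$. Vectors that are constant on groups lie in $V$ and attain equality.*
2. *$V$ is closed under $\odot$, and $\|u\odot u'\|_*\le\|u\|_*\|u'\|_*$.*
3. *Each $E^{\tau\tau'}W$ preserves $V$, and $\|E^{\tau\tau'}Wu\|_*\le\varepsilon\|u\|_*$.*

*On the same event, all real coefficients $c_{i,\tau}$ satisfy*
$$\Big\|\sum_{i,\tau}c_{i,\tau}\xi_{i,\tau}\Big\|^2\le2d\sum_{i,\tau}c_{i,\tau}^2/w_i.\tag{6}$$

*Proof.* **Matrix bounds.** We use the following consequence of [KL17]. Let $\widehat\Sigma$ be the empirical second moment of $D$ independent $N(0,\Sigma)$ vectors. If $\|\Sigma\|\le1$, $u\ge1$ and $\operatorname{tr}\Sigma+u\le D$, then
$$\|\widehat\Sigma-\Sigma\|\lesssim\sqrt{(\operatorname{tr}\Sigma+u)/D}$$
with probability at least $1-e^{-u}$.

Apply this to the $D=d-2$ coordinates of the weighted tokens $\sqrt{w_i}\,\xi_{i,\tau}$, for which $\Sigma=W\otimes I_J$. Also apply Bernstein's inequality to each entry of $E^{\tau\tau'}$. Normalizing by $d$ instead of $D$ adds an error $O(1/d)$. With probability at least $1-\delta/4$, we obtain
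$$\big\|(W^{1/2}E^{\tau\tau'}W^{1/2})_{\tau,\tau'}\big\|\le\frac\varepsilon{12},\qquad \max|E^{\tau\tau'}_{ij}|\le\frac{\varepsilon}{12\sqrt\kappa}.$$
The first bound implies (6).

Write $\|u\|_w^2=\sum_iw_iu_i^2$, and let $A$ range over the $J^2$ matrices $E^{\tau\tau'}W/\varepsilon$. The two bounds and Cauchy–Schwarz give
$$\|Au\|_w\le\|u\|_w/12,\qquad\|Au\|_\infty\le\|u\|_w/12.\tag{7}$$

**Tree expressions.** Define expressions and their degrees recursively by
$$\phi=\pi\odot A_1\phi_1\odot\cdots\odot A_m\phi_m,\qquad|\phi|=\sum_{l=1}^m(1+|\phi_l|),$$
where $m\ge0$ and $\pi\in\{\pm1\}^n$ is constant on groups. We will show that every expression satisfies $\|\phi\|_\infty\le1$.

Expressions of degree $j$ are labeled plane trees with $j$ edges, so there are at most $16(64J^2)^j$ of them. Hence $n^{O(1)}$ expressions have degree at most $R=\lceil\log_2n\rceil$.

Let $P_i$ set coordinate $i$ to zero. Define recursively
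$$\phi^{[i]}=P_i(\pi\odot u_1\odot\cdots\odot u_m),$$
where $u_l$ is $A_l\phi_l^{[i]}$ with its entries clipped to $[-2^{-|\phi_l|-2},2^{-|\phi_l|-2}]$. By induction, $\phi^{[i]}$ does not depend on the tokens of example $i$. By construction, $\|\phi^{[i]}\|_\infty\le2^{-|\phi|}$.

For $A=E^{\tau\tau'}W/\varepsilon$, we have
$$(A\phi^{[i]})_i=\frac{\langle\xi_{i,\tau},Z\rangle}{\varepsilon d},\qquad Z=\sum_{j\ne i}w_j\phi_j^{[i]}\xi_{j,\tau'}.$$
The vector $Z$ is independent of $\xi_{i,\tau}$. By a Gaussian tail bound and a union bound, with probability at least $1-\delta/4$ we have $|\langle\xi_{i,\tau},Z\rangle|\lesssim\|Z\|\sqrt{\log(n/\delta)}$ for all $i$, $A$ and $|\phi|\le R$. By (6), $\|Z\|\le\sqrt{2d\kappa}\,2^{-|\phi|}$. Thus, for $C_0$ large,
$$|(A\phi^{[i]})_i|\le2^{-|\phi|}/12.\tag{8}$$

**Small degrees.** We claim that for $|\phi|\le R$ and all $i$ and $A$,
$$\|\phi\|_\infty\le2^{-|\phi|},\qquad\|\phi-\phi^{[i]}\|_w\le2\cdot2^{-|\phi|},\qquad\|A\phi\|_\infty\le2^{-|\phi|-2}.\tag{9}$$
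Assume this for $\phi_1,\dots,\phi_m$. The first bound for $\phi$ follows by multiplication.

Clipping is $1$-Lipschitz and fixes $A_l\phi_l$. Hence (7) gives $\|A_l\phi_l-u_l\|_w\le2^{-|\phi_l|-2}$. Replacing the factors one at a time yields
$$\|\phi-\pi\odot u_1\odot\cdots\odot u_m\|_w\le m2^{-m}2^{-|\phi|}\le2^{-|\phi|}.$$
Zeroing coordinate $i$ adds at most $|\phi_i|$, which proves the second bound. The third follows from the second, (7) and (8).

**Large degrees.** We claim that $\|\phi\|_\infty$, $\|\phi\|_w$ and $\|A\phi\|_\infty$ are at most $1$ when $|\phi|>R$. By induction and (9), each factor of $\phi$ has maximum norm at most $1$, and so does $\phi$.

If some $|\phi_l|>R$, then $\|\phi\|_w\le\|A_l\phi_l\|_w\le1$. Otherwise (9) applies to every $\phi_l$, so $\|\phi\|_\infty\le2^{-|\phi|}\le1/n$, and again $\|\phi\|_w\le1$. In both cases, (7) bounds $\|A\phi\|_\infty$.

**The norm.** Let $V$ be the span of all expressions, and set
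$$\|u\|_*=\inf\Big\{\sum_l|c_l|:\ u=\sum_lc_l\phi_l\Big\},$$
where the infimum is over finite sums. This dominates $\|u\|_\infty$, so it is a norm. A vector in $[-1,1]^n$ that is constant on groups is a convex combination of degree-zero expressions. This proves Item 1. Expressions are closed under $\odot$ and under each $A$, which proves Items 2 and 3. ∎

The norm of a tuple is the largest norm of its components. Since $y$ is constant on groups, Lemma 7 gives
$$\|\mathcal EF\|_*\le J\varepsilon\|W^{-1}F\|_*.\tag{10}$$

**Lemma 8.** *Let $\Psi$ be holomorphic near the closed polydisc of radius $\varrho$ about $\bar x\in\mathbb R^m$, where $m\le2J$. Suppose that $\Psi$ is real on real inputs and bounded by $B$ on the polydisc. Let $G$ be a group, let $x\in V^m$, and suppose that $e=\mathbf 1_G\odot(x-\bar x)$ satisfies $\|e\|_*\le\varrho/2$. Then $\mathbf 1_G\odot\Psi(x)$, evaluated entrywise on $G$, lies in $V$, and*
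$$\|\mathbf 1_G\odot\Psi(x)\|_*\lesssim B,\qquad\big\|\mathbf 1_G\odot(\Psi(x)-\Psi(\bar x))-\nabla\Psi(\bar x)^\top e\big\|_*\lesssim B\|e\|_*^2/\varrho^2.$$

*Proof.* By Cauchy's estimates, the Taylor coefficient with multi-index $\alpha$ is at most $B\varrho^{-|\alpha|}$ in absolute value. By submultiplicativity, the corresponding term has norm at most $B(\|e\|_*/\varrho)^{|\alpha|}$. Sum over all $\alpha$ for the first bound, and over $|\alpha|\ge2$ for the second. The series converge in the finite-dimensional space $V$. ∎

**Lemma 9.** *If $\zeta,\zeta'>0$ and $a_ke^{b_k}>J\zeta e^{\zeta'}$ for $k=1,2$, then*
$$\mathrm{Err}(v,p)\le J\exp\Big(-\frac{\zeta^2}{2\|v^\perp\|^2}\Big)+J\exp\Big(-\frac{\zeta'^2}{2\|p^\perp\|^2}\Big).$$

*Proof.* By (2), a clean test example is classified correctly if $z_\tau\ge-\zeta$ and $q_\tau\le\zeta'$ for all $\tau$. Apply Gaussian tail bounds and a union bound. ∎

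#### A.1.3 Proof of Thm. 2

Apply Lemma 7 with $W=I$, so that $\varepsilon\lesssim C^{-1/2}$. Set
$$u=\frac h{2T},\qquad R=K+\log r,\qquad q_*=\frac{2(1+r)u^2}T=\frac{2R}{1+J\eta c_\rho^2},\qquad m_0=\frac{ru}{4T}.$$
We have $r\asymp c_\rho^2$, $r\ge4J$, and $m_0^2\asymp rq_*\gtrsim R\ge C$. By (1),
$$r_k:=c_\rho^2(|\mathcal C_k|-|\mathcal N_k|)/n=r(1+O(\chi))\ge\max\{3J,\ r/2\}.$$

**The first iterate.** At initialization, $F^z=1/(2T)$ and $F^q=0$. Hence $p_1=0$, $a_k=r_ku$, and $\|z-u\mathbf 1\|_*\le J\varepsilon u$.

Fix $b=0$ and $q=0$, and let $z$ range over the complex polydisc of radius $u/2$ about $(u,\dots,u)$. There $M_\sigma=(\sigma r_ku+\sum_\tau z_\tau)/T$ satisfies $\sigma\operatorname{Re}M_\sigma\ge m_0$. Consequently,
$$|g(M_+)|\le2e^{-m_0},\qquad|g(M_-)-1|\le2e^{-m_0}.$$
On this polydisc, $|hF^z|\lesssim u$ and $|hF^q|\lesssim q_*$. Lemma 8 gives the same bounds in $\|\cdot\|_*$ at the first iterate.

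Entrywise, $F^z\ge0$, and $|hF^q_{i,\tau}|\lesssim q_*e^{-m_0}$ for clean $i$. For $j\in\mathcal N_k$, we have $z_{j,\tau}-m_j=u(1+r_k)/T+O(\varepsilon u)$. Therefore
$$hF^q_{j,\tau}=q_*\big(1+O(\chi+\varepsilon/r+e^{-m_0})\big).$$

**The second iterate.** By (5) and (10),
$$z_{i,\tau}\ge u/2\ \ (\text{all }i),\qquad q_{i,\tau}\le q_*/2\ \ (i\in\mathcal C),\qquad q_{j,\tau}\ge q_*/2\ \ (j\in\mathcal N).\tag{11}$$
With $g_i$ evaluated at the first iterate, (3) gives
$$a_k=\frac{uc_\rho^2}n\sum_i\sigma_i(1+2g_i).$$
The sum lies between $|\mathcal C_k|-3|\mathcal N_k|$ and $3n$. Since $\eta\le\eta_0<1/4$, we get $a_k\asymp ru$.

Next, $J\eta c_\rho^2q_*/2=R-q_*/2$. The last expression in (3) therefore gives
$$\Big|b_k+R-\frac{q_*}2\Big|\lesssim\chi R+\frac{\varepsilon R}r+m_0^2e^{-m_0}\lesssim1+\chi\log r+(\chi+\varepsilon)K.$$
For $C$ large, the left side is at most $K/4$. Hence
$$e^{-5K/4}\le re^{b_k-q_*/2}\le e^{-3K/4}.\tag{12}$$

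**Interpolation and attention.** Every token of a clean example has a positive score. For a flipped example, the numerator of (2) is at least
$$ue^{q_*/2}\big(J/2-O(e^{-3K/4})\big)>0.$$
Both attention bounds follow by substituting (11) and (12) into $s_{i,1}=1/(1+\sum_\tau e^{q_{i,\tau}-b_k})$.

**Test error.** By (4) and (6), $\|v_2^\perp\|^2\lesssim u^2n/d$ and $\|p_2^\perp\|^2\lesssim q_*^2n/d$. By (12), Lemma 9 applies with $\zeta=ue^{-3K/2}$ and $\zeta'=q_*/2$. It gives
$$\mathrm{Err}\le2J\exp(-ce^{-3K}d/n)\le2J\exp(-e^{-4K}d/n).\qquad∎$$

#### A.1.4 Proof of Thm. 4

Since $L\ge\log C$, one factor of $L$ exceeds any hidden constant. Apply Lemma 7 with weight $1$ on $\mathcal N$ and weight $\omega$ on $\mathcal C$. Then $\kappa\asymp\omega n$, and Assumption 3 gives
$$\varepsilon\le\gamma^2,\qquad\text{where }\gamma=\Xi^{-1}L^{-20}.$$
Put $\theta=d/(n\rho^2\omega)\in(0,1)$ and $\vartheta_t=\theta+\min\{ht,1\}\le2$. Then
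$$\eta=(1-\theta)\omega,\qquad h=\theta\omega\lambda,\qquad\omega,\lambda,h\le L^{-100}.$$

**Reference examples.** We suppress the cluster index. Throughout, $a$ and $b$ are the true GD coordinates. The clean reference has $x=0$, and we write
$$\bar s=\frac{e^b}{e^b+J},\qquad\bar m=\bar sa,\qquad\bar g=g(\bar m),\qquad\psi=\bar s(1+a).$$

The flipped reference $\hat x$ starts at zero and follows $\Delta\hat x=hF_-(a,b,\hat x)$. By symmetry, its tokens share one score $\hat z$ and one logit $\hat q$. Writing
$$\hat s=\frac{e^b}{e^b+Je^{\hat q}},\qquad\hat m=\hat z-\hat s(a+\hat z),\qquad\hat g=g(\hat m),$$
we have
$$\Delta\hat z=h\hat g(1-\hat s)/J,\qquad\Delta\hat q=\hat s(a+\hat z)\,\Delta\hat z.\tag{13}$$

We prove by induction that the following hold for both clusters whenever $ht\le H$:

- **(I1)** $a\ge0$ and $1/T\le\psi\le4L$.
- **(I2)** $e^b\le L^3$.
- **(I3)** $x\in V^{2J}$, $\ \|\mathbf 1_{\mathcal C_k}\odot x\|_*\le L^{-10}\vartheta_t$, and $\|\mathbf 1_{\mathcal N_k}\odot(x-\hat x)\|_*\le\gamma\vartheta_t$.

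They hold at $t=0$. Assume them through time $t$, where $h(t+1)\le H$. In Steps 1–4, sums over time run from $0$ to $t$.

**Step 1: the flipped reference.** We show by an inner induction that $\hat z$ and $\hat q$ are nondecreasing and that, at each time $t'\le t+1$,
$$e^{\hat q}\le L^6,\qquad e^{\hat z}\le(1+6ht')L^6\le e^L.\tag{14}$$
Suppose this holds up to the current time. Then $\hat s\le\bar s$ and $0\le\hat s(a+\hat z)\le5L$. Thus $0\le\Delta\hat z\le h$ and $0\le\Delta\hat q\le5Lh$. Moreover,
$$e^{\hat q}\hat s(a+\hat z)\le e^b(a+\hat z)=\bar m(e^b+J)+e^b\hat z\lesssim L^4.$$
Hence $\Delta e^{\hat q}\lesssim L^4\Delta\hat z$. Summing gives $e^{\hat q}\lesssim L^5$ at the next time.

In steps with $\hat s(a+\hat z)\ge1$, we have $\Delta\hat z\le\Delta\hat q$. Let $z'$ accumulate the increments of $\hat z$ over the other steps. In those steps $\hat m\ge z'-1$, so $\Delta z'\le he^{1-z'}$ and $\Delta e^{z'}\le6h$. Since $\hat z\le\hat q+z'$, this proves (14).

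By (I2), $1-\hat s\ge1-\bar s\gtrsim L^{-3}$, so $\Delta\hat z\gtrsim L^{-3}h\hat g$. Also $\hat g\le1$ and $\hat m\le\hat z\le\min\{ht',L\}$. It follows that
$$\sum h\hat g\lesssim L^4\vartheta_{t+1},\qquad\hat z^{(t')}\gtrsim L^{-3}\min\{ht',1\},\qquad\hat g\ge e^{-L}/2.\tag{15}$$

**Step 2: proof of (I1).** Fix a time $t'\le t$ and put $\iota=L^{-10}\vartheta_{t'}$. By (I3), each clean example satisfies
$$\frac{s_i}{\bar s},\ \frac{1-s_i}{1-\bar s}\in[e^{-\iota},e^\iota],\qquad|z_i^{\rm av}|\le\iota,\qquad|m_i-\bar m|\lesssim L\iota,\qquad g_i\asymp\bar g.\tag{16}$$
Flipped examples satisfy the same bounds with hats in place of bars, and with $|z_i^{\rm av}-\hat z|\le\iota$. Set $\Gamma=\bar g+\eta\hat g$. By (3),
$$|\Delta a|+|\Delta b|\lesssim\lambda L\Gamma.\tag{17}$$

If $a\le1$, the clean part of $\sum_i\sigma_ig_is_i$ is $\gtrsim n\bar s$, while the flipped part is $O(\eta n\bar s)$. Thus $\Delta a>0$ in this case. Together with (17), this keeps $a$ nonnegative.

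The gradient of $\psi$ in $(a,b)$ is $(\bar s,(1-\bar s)\psi)$. Its second derivatives are $O(L)$ along the step. Hence
$$\Delta\psi=\frac\lambda n\sum_i\sigma_ig_i\pi_i+O(\lambda^2L^3\Gamma^2),$$
where
$$\pi_i=s_i\big[\bar s+(1-\bar s)\psi(1-s_i)(a-\sigma_iz_i^{\rm av})\big].$$
Put $\bar\pi=\bar s^2+(1-\bar s)^2\psi\bar m$. Since $\bar s+\bar m=\psi\ge1/T$, either $\bar s\ge1/(2T)$, or both $\bar m\ge1/(2T)$ and $1-\bar s\ge1/2$. In either case $\bar\pi\gtrsim1$.

By (16), every $\pi_i$ is $O(L^2)$. For clean examples, $\pi_i\ge\bar\pi/2-\psi\iota\gtrsim1$. For flipped examples, $\hat s\ge e^{-\hat q}\bar s$ gives $\pi_i\ge e^{-\hat q}\bar\pi/2-\psi\iota\gtrsim L^{-6}$. Absorbing the second-order term, we obtain
$$c\bar g-C_1L^2\eta\hat g\ \le\ \frac{\Delta\psi}\lambda\ \le\ C_1L^2\bar g-cL^{-6}\eta\hat g.\tag{18}$$

In particular, $|\Delta\psi|\le1/2$. If $\psi\le1$, then $\bar g\gtrsim1$ and $\Delta\psi>0$. This preserves $\psi\ge1/T$.

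If $\psi\ge3L$, then $\bar g\le e^{1-3L}$, and there are two cases.

- If $\theta\le1/2$, then $\eta\hat g\ge\omega e^{-L}/4\ge e^{-2L}/4$, so $\Delta\psi\le0$.
- If $\theta>1/2$, then $\lambda\le2h/\omega=2he^L/H$, so $\Delta\psi\le h/H$.

Thus $\psi\le3L+2\le4L$ through time $t+1$, which proves (I1).

Now sum the left inequality of (18) over time and multiply by $h$. Using $h/\lambda=\theta\omega$ and (15), we get
$$\sum h\bar g\lesssim\theta\omega L+\eta L^2\sum h\hat g\lesssim\omega L^6\vartheta_{t+1}.\tag{19}$$

**Step 3: proof of (I3).** Consider the complex polydisc of radius $c/L$ about either reference, with $a$ and $b$ fixed. On it, each softmax weight changes by a factor $1+O(c/L)$. Since $\bar sa$, $\hat sa$ and $\hat z$ are $O(L)$, the margin changes by at most $1$ when $c$ is small.

For real $m$ and complex $u$ with $|u|\le1$, we have $\operatorname{Re}(1+e^{m+u})\gtrsim1+e^m$. Hence $F_+$ and $F_-$ are holomorphic on their respective polydiscs, with bounds $O(L\bar g)$ and $O(L\hat g)$. By Lemma 8, $F\in V^{2J}$, so the next $x$ also lies in $V^{2J}$. Together with (15) and (19), the lemma gives
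$$\sum h\|W^{-1}F\|_*\lesssim L^7\vartheta_{t+1}.\tag{20}$$

For a clean group, (5), (10) and (20) show that at time $t+1$,
$$\|\mathbf 1_{\mathcal C_k}\odot x\|_*\lesssim(\omega+\varepsilon)L^7\vartheta_{t+1}.$$
This implies the required bound.

For a flipped group, let $e=\mathbf 1_{\mathcal N_k}\odot(x-\hat x)$. Lemma 8 gives
$$e^{(t'+1)}=(I-hS_{t'})e^{(t')}+h\mathcal R_{t'},\qquad\|\mathcal R_{t'}\|_*\lesssim L^3\hat g\gamma^2+\varepsilon\|W^{-1}F\|_*.\tag{21}$$
Here
$$S=\ell''(\hat m)\nabla_xM_-\nabla_xM_-^\top-\hat g\nabla_x^2M_-$$
is a $2J\times2J$ matrix evaluated at $\hat x$. It acts on the components of $e$ by linear combinations.

The first term of $hS$ is positive semidefinite, with norm $O(hL^2)\le1$. Therefore $\|I-hS\|\le1+h\hat g\|\nabla_x^2M_-\|$. With $u=(1-\hat s)/J$, differentiation gives
$$\nabla_x^2M_-=\begin{pmatrix}0&B_1\\B_1&B_2\end{pmatrix},\qquad B_1=u(I-u\mathbf 1\mathbf 1^\top),\qquad B_2=u\hat s(a+\hat z)(I-2u\mathbf 1\mathbf 1^\top).$$
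Both matrices in parentheses have norm at most $1$. By (13),
$$\|I-hS\|\le1+\Delta\hat z+\Delta\hat q.$$
By (14), any product of consecutive matrices $I-hS$ thus has norm $O(HL^{12})$.

When $T=2$, we have $B_1=u\hat s$, so $\Delta\hat z$ can be replaced by $\hat s\Delta\hat z$. Splitting the steps according to whether $\hat z\le1$ gives $\sum\hat s\Delta\hat z\le2+\hat q$. The products then have norm $O(L^{12})$.

In both cases the products are $O(\Xi L^{12})$. Passing to their action on $V^{2J}$ costs at most a factor $\sqrt{2J}$. Unrolling (21) and using (15) and (20), we find
$$\|e^{(t+1)}\|_*\lesssim\Xi L^{19}(\gamma^2+\varepsilon)\vartheta_{t+1}\lesssim L^{-1}\gamma\vartheta_{t+1}.$$
This proves (I3).

**Step 4: descent.** Between consecutive iterates up to time $t+1$, every coordinate of $(a,b,x_i)$ changes by at most $1$. Along the connecting segment, $s_i|a|$ and $|z_{i,\tau}|$ are therefore $O(L)$. Differentiating (2) shows that all first and second derivatives of $M_\sigma$ are $O(L)$ there. The Hessian of $\ell\circ M_\sigma$ is thus $O(L^2)$.

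By (6), the linear map $v\mapsto(X_iv)_i$ has squared norm at most $n\rho^2+2d/\omega\le3n\rho^2$. Hence $\|\nabla^2\mathcal L\|\lesssim\rho^2L^2$ on the segment, and this is at most $1/\beta$. Taylor's theorem gives
$$\Delta\mathcal L\le-\|\Delta(v,p)\|^2/(2\beta).$$
So the loss is nonincreasing, and
$$\sum\big((\Delta a)^2+(\Delta b)^2\big)\le2\lambda\log2.\tag{22}$$

**Step 5: proof of (I2).** We may assume that $b^{(t+1)}>0$. Let $t_0$ be the smallest time such that $b\ge0$ throughout $[t_0,t+1]$. Then $b^{(t_0)}\le1$. On this interval $\bar s\ge1/T$, so $a\le4TL$.

Fix $t'\in[t_0,t]$ and put $\alpha=L^{-6}\vartheta_{t'}$. By (16) and the bounds $1-\hat s\ge1-\bar s\gtrsim L^{-3}$,
$$\frac{1-s_i}{1-\bar s}(a-z_i^{\rm av})\le a+\alpha\quad(i\in\mathcal C_k),\qquad\frac{1-s_j}{1-\bar s}(a+z_j^{\rm av})\ge a+\hat z-\alpha\quad(j\in\mathcal N_k).$$
Substituting into (3) gives
$$\frac{\Delta b}{1-\bar s}\le(a+\alpha)\Delta a+(2\alpha-\hat z)\frac\lambda n\sum_{j\in\mathcal N_k}g_js_j.\tag{23}$$
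By (15), $2\alpha-\hat z\le2L^{-6}\theta$. Since $\lambda\eta\theta\le h$, the last term of (23) is at most $O(L^{-6}h\hat g)$. Its sum over time is at most $O(L^{-2})$.

Let $\Phi(b)=b+e^b/J$, so that $\Phi'(b)=1/(1-\bar s)$. (A related potential for attention gaps appears in [SS25].) We have
$$\Delta\Phi\le\Phi'(b)\Delta b+O\big(L^3(\Delta b)^2\big),\qquad a\Delta a\le\Delta(a^2)/2.$$
Since $\alpha$ is nondecreasing and $a\ge0$, summation by parts gives $\sum_{t'=t_0}^t\alpha\Delta a\le2L^{-6}a^{(t+1)}$. Summing (23) over $[t_0,t]$ and using (22), we conclude that
$$\Phi(b^{(t+1)})\le\tfrac12(a^{(t+1)})^2+O(1)\lesssim L^2.$$
This proves (I2) and closes the induction.

**Step 6: training loss and margins.** We have $\bar m\ge0$ and $\hat m\ge-4L$. Also $g(m)\le\ell(m)\lesssim(1+\max\{-m,0\})g(m)$. By (16), each cluster therefore satisfies
$$\Gamma\lesssim\mathcal L\lesssim\sum_{k=1}^2(\bar g_k+\eta L\hat g_k).$$
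Monotonicity of the loss, (15) and (19) give $ht\,\mathcal L(v_t,p_t)\lesssim\omega L^6$. This proves the loss bound.

From now on let $ht\ge L^{20}/2$. Then $\Gamma\lesssim\omega L^{-14}$, and hence
$$\bar m\ge\log(1/\omega)\ge3.\tag{24}$$

Suppose that $\hat m\le3$ at such a time. Then $\hat g\gtrsim1$, so $\eta\lesssim\omega L^{-14}$. This forces $\theta\ge1/2$ and $\lambda\le2h/\omega$. By (17), $|\Delta a|+|\Delta b|\lesssim hL^{-13}$. Since $\|\nabla_xM_-\|^2\ge(1-\hat s)^2/J\gtrsim L^{-6}$, Taylor's theorem gives
$$\Delta\hat m\ge h\hat g\|\nabla_xM_-\|^2-O(h^2L^3)-O(hL^{-12})\gtrsim hL^{-6}.$$
Starting from at least $-4L$, the margin $\hat m$ thus exceeds $3$ within additional time $O(L^7)$. Every step changes it by $O((\lambda+h)L^2)\le1$, and it increases whenever it is at most $3$. Hence $\hat m\ge2$ for all $L^{20}\le ht\le H$. By (16) and (24), every training margin in this window is at least $1$.

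**Step 7: attention and test error.** In the same window, $\hat m\ge0$ gives $\hat sa\le\hat z$. By (14) and $ht\ge L^{20}$, we have $\hat z\le1.5\log(ht)$. Dividing by $\bar sa\ge\log(1/\omega)$ and using (16) proves the attention bound.

Finally, (4), (6) and (20) give
$$\|v_t^\perp\|^2+\|p_t^\perp\|^2\lesssim\omega nL^{14}/d.$$
By (24), $ae^b=\bar m(e^b+J)\ge3J$. Lemma 9 with $\zeta=\zeta'=1$ yields
$$\mathrm{Err}\le2J\exp\Big(-\frac{cd}{\omega nL^{14}}\Big)\le\exp\Big(-\frac d{\omega nL^{15}}\Big),$$
where the last step uses Item 3 of Assumption 3. ∎

#### A.1.5 Proof of Cor. 5

We have $\eta\le\omega\le2/C$. Take $H=\log^{21}(1/\omega)$. For $C$ large,
$$L\le2\log(1/\omega),\qquad L^{20}\le H/2,\qquad\omega\le L^{-100},\qquad\Xi^4L^{100}\le\tfrac12\log^{200}(1/\eta).$$
Thus Assumption 3 holds, with $C/2$ in place of $C$. Since $h\le1$, the window in Theorem 4 contains an iterate. Its clean error is at most $\exp(-L^{85}\log(n/\delta))\le(\delta/n)^{10}$. ∎

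### A.2 Proofs for Sec. 4

**Lemma 10.** *There is $c>0$ with the following property. Fix a set $G$ of examples with $d\le c|G|$. With probability at least $1-2e^{-c|G|}$, no $v$ satisfies $\max_\tau y_i\langle v,\xi_{i,\tau}\rangle>0$ for all $i\in G$.*

*Proof.* Wendel's theorem [Wen62] states that $N$ independent standard Gaussian vectors in $\mathbb R^D$ lie in a common open half-space through the origin with probability $2^{1-N}\sum_{l<D}\binom{N-1}l$. Take $N=J|G|$ and $D=d-2$. By symmetry, each strict sign pattern of the scores is realizable with probability at most $2^{1-N}(eN/d)^d$.

If a vector $v$ as in the statement exists, we can perturb it so that no score vanishes. It then realizes one of $(2^J-1)^{|G|}$ patterns. The union bound is
$$2(eJ|G|/d)^d(1-2^{-J})^{|G|},$$
which is at most $2e^{-c|G|}$ for small $c$. ∎

#### Proof of Thm. 6

**No interpolator exists.** For small $c_0$, Lemma 10 applies to both $\mathcal C_1$ and $\mathcal N_1$. For any $v$, one of these groups has signal score $\sigma_ia_1\le0$. That group contains an example with no positive noise score. By (2), this example has nonpositive margin for every $p$.

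**Two steps fail.** By the first part, we may assume that $d>c_0\eta n$. Then $|\mathcal N|\lesssim d$ and $d\ge c_0C\log(1/\delta)$. Lemma 10, applied to $\mathcal C_1$, rules out interpolation when $a_1\le0$. It therefore suffices to find $j\in\mathcal N_1$ whose noise scores are all negative at the second iterate.

Let $U$ have rows $U_i=y_i\sum_\tau\xi_{i,\tau}$, with submatrices $U_{\mathcal C}$ and $U_{\mathcal N}$. Put $u=h/(2T)$ and
$$r_k=\rho^2(|\mathcal C_k|-|\mathcal N_k|)/d\asymp n\rho^2/d.$$
By (3) and (4), $v_2^\perp=(u/d)\,\nu$, where
$$\nu=U^\top\phi(Z),\qquad Z=UU^\top\mathbf 1/d,\qquad\phi_i(z)=1+2g\big(u(\sigma_ir_k+z)/T\big)\in[1,3].$$
Here $\phi$ acts entrywise and $k$ is the cluster of example $i$. For $|z|\le r_k/2$,
$$|\phi_i'(z)|\le\frac{2u}Te^{-ur_k/(2T)}\lesssim\frac1{r_k}\asymp\frac d{n\rho^2},\tag{25}$$
whatever the step size. Define the counterparts that use only clean tokens:
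$$Z'=U_{\mathcal C}U_{\mathcal C}^\top\mathbf 1/d,\qquad\nu'=U_{\mathcal C}^\top\phi(Z'),\qquad\nu''=U_{\mathcal C}^\top\phi(0).$$

We use Gaussian norm concentration, and the fact that an $N\times D$ standard Gaussian matrix has norm $O(\sqrt N+\sqrt D+x)$ with probability at least $1-2e^{-x^2}$ [Ver18]. With probability at least $1-\delta/8$:

- $\|U\|\lesssim\sqrt n$.
- The matrix of all noise tokens of flipped examples has norm $O(\sqrt d)$, and hence so does $U_{\mathcal N}$.
- $\|U_{\mathcal C}^\top\mathbf 1\|\asymp\|\nu''\|\asymp\sqrt{nd}$.
- $\|Z\|_\infty,\|Z'\|_\infty\lesssim(n/d)\sqrt{\log(n/\delta)}$.

For the last item, condition on $U_i$, apply a Gaussian tail bound to its inner product with the sum of the other rows, and use $\|U_i\|\le\|U\|$.

Since $\rho^2\ge C\log(n/\delta)$, every entry of $Z$ and $Z'$ lies in the range where (25) holds. Therefore
$$\|\nu'-\nu''\|\lesssim\sqrt n\,\frac d{n\rho^2}\|Z'\|\lesssim\frac{\sqrt{nd}}{\rho^2},$$
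so $\|\nu'\|\gtrsim\sqrt{nd}$. Similarly, $Z_{\mathcal C}-Z'=U_{\mathcal C}U_{\mathcal N}^\top\mathbf 1/d$ gives
$$\|\nu-\nu'\|\lesssim\sqrt{d|\mathcal N|}+\sqrt n\,\frac d{n\rho^2}\,\frac{\sqrt{nd|\mathcal N|}}d\lesssim\sqrt{d|\mathcal N|}.$$

The vector $\nu'$ is independent of the tokens of flipped examples. Conditionally on $\nu'$, each $j\in\mathcal N_1$ independently satisfies
$$y_j\langle\nu',\xi_{j,\tau}\rangle\le-\|\nu'\|\quad\text{for all }\tau$$
with probability $\mathbb P(N(0,1)\le-1)^J$. By Chernoff's inequality, with probability at least $1-\delta/8$ there are $\gtrsim|\mathcal N|$ such examples.

Suppose that each of them had a token with $y_j\langle\nu,\xi_{j,\tau}\rangle\ge0$. Then
$$|\mathcal N|\,nd\lesssim\sum_{j\in\mathcal N}\sum_\tau\langle\nu-\nu',\xi_{j,\tau}\rangle^2\lesssim d\,\|\nu-\nu'\|^2\lesssim|\mathcal N|\,d^2.$$
This contradicts $d\le n/C$. The failure probabilities, including those of (1) and Lemma 10, sum to at most $\delta$. ∎
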